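\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Error Analysis of Multilevel MCMC for\\[2pt] Partially Observed Stochastic Volterra Equations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article concerns the multilevel Markov chain Monte Carlo (MCMC) estimator of Jasra, Ruzayqat and Wu for partially observed stochastic Volterra equations. Their main result bounds the mean square error (MSE) and the bias of each multilevel increment. It shows that an MSE of $\mathcal{O}(\epsilon^2)$ costs $\mathcal{O}(\epsilon^{-4/(2H+1)})$ when the Euler scheme has strong rate $H+\tfrac12$. We give a short, self-contained proof. Both bounds are read off one two-term identity, the Markov kernels need not be reversible, and the cost follows from the first bound by the triangle inequality. We also supply a step that the original argument omits, concerning the regularity in time of the latent process. For the equation studied by those authors, this regularity follows from their assumptions. For an arbitrary Volterra equation it has to be assumed, as we show by an example.
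\end{abstract}

\section{Introduction}

Stochastic Volterra equations (SVEs) describe processes whose present value depends on the whole past through a kernel. This memory makes them popular models of volatility; see e.g.~\cite{affine}. Volatility is seen only indirectly, through prices recorded at discrete times, and Bayesian inference then calls for expectations under the joint posterior of the parameters and the hidden path. In practice the path is replaced by an Euler approximation, whose strong error is studied in \cite{richard}.

A discretized posterior can be sampled by particle MCMC \cite{andrieu}. For diffusions, \cite{jasra} combined this with multilevel Monte Carlo \cite{giles}, estimating each increment by a difference of two self-normalized averages along one chain. The construction has since been applied to optimal control \cite{control}, McKean--Vlasov equations \cite{ning} and noiseless observations \cite{saporiti}. Jasra, Ruzayqat and Wu \cite{jrw} extended it to SVEs, and bounded the second moment and the mean of the error of an increment \cite[Propositions 3.1 and 3.2]{jrw}. Their proof starts from a discretization lemma, based on the Burkholder--Davis--Gundy inequality, and an induction on the number of observations. It then imports a variance bound from \cite{jasra}, which rests on the spectral theory of reversible chains \cite{roberts}. For the bias, the difference of ratios is expanded into six terms following \cite{mlpf}, and each term is recentred. The MSE of the full estimator is obtained from both propositions and the independence of the levels, as in \cite{control}.

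In this article we prove the same results by a shorter route. We normalize the likelihoods and centre the test function \emph{before} subtracting the two levels. The error of an increment then satisfies the identity \eqref{eq:key}, whose right side has only two terms. Taking norms gives the first proposition and taking expectations gives the second. The only other inputs are two brief lemmas, resting on the It\^o isometry and on Jensen's inequality. The cost bound turns out to need neither the second proposition nor independence between levels.

The ingredients have precedents. Centring is the usual way to treat the bias of a single self-normalized average \cite{agapiou}, and \cite{madrigal} uses it to obtain a central limit theorem for increments with one weighted term. Leaving an estimated ratio on the right side of an error identity appears in \cite[Section 5]{scheichl}. The contraction \eqref{eq:contract} is an instance of known bounds by Dobrushin's coefficient \cite{dlm}, and the covariance sum that follows it is as in \cite{jasra}. Adding the errors of the levels by the triangle inequality is also familiar, e.g.~\cite{hoang}. Our contribution is to combine these so that one identity replaces the expansions above.

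One qualification is needed. The analysis in \cite{jrw} is phrased for a generic SVE, with a square-root equation as its example, and it tacitly uses a bound on the time increments of the solution. We prove that for the square-root equation this bound follows from the stated assumptions, so the results hold there with no added hypothesis. For a generic SVE we assume the bound, and we show that the first proposition is false if it is simply dropped. Appendix \ref{app:reg} deals with this point and has no counterpart in \cite{jrw}.

Section \ref{sec:model} sets out the model and its discretization. Section \ref{sec:alg} recalls the estimator, states the results and derives the cost. The propositions are proved in the appendices.

\section{Model}\label{sec:model}

Let $\theta\in\Theta$ be drawn from a proper prior and let $W$ be an independent Brownian motion. We write $\|Z\|=\E[Z^2]^{1/2}$, and $\E_\theta$, $\|\cdot\|_\theta$ when $\theta$ is held fixed. For a known $V_0$ and $T\in\mathbb{N}$, the latent process solves
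\begin{equation}\label{eq:sve}
V_t=V_0+\int_0^tK(t-s)\{b_\theta(V_s)\,ds+\sigma_\theta(V_s)\,dW_s\},\qquad t\in[0,T].
\end{equation}
As in \cite{jrw}, the existence of a unique (continuous, adapted) solution is taken for granted. The equation studied there is the \emph{square-root model}
\begin{equation}\label{eq:sqrt}
K(t)=c_0t^H,\qquad b_\theta(v)=\kappa-\lambda v,\qquad\sigma_\theta(v)=\nu\sqrt{|v|},
\end{equation}
where $c_0,V_0>0$, $H\in[0,\tfrac12)$, and $(\kappa,\lambda,\nu)$ ranges over a product of three subsets of $(0,\infty)$.

\subsection{Discretization}

For $l\in\mathbb{N}_0$ put $\Delta_l=2^{-l}$. The Euler scheme is
$$
V^l_{k\Delta_l}=V_0+\sum_{j=0}^{k-1}K((k-j)\Delta_l)\Big\{b_\theta(V^l_{j\Delta_l})\Delta_l+\sigma_\theta(V^l_{j\Delta_l})(W_{(j+1)\Delta_l}-W_{j\Delta_l})\Big\}.
$$
We keep $V^l$ constant on each interval $[k\Delta_l,(k+1)\Delta_l)$ and set $V^\infty=V$. All levels share the same $\theta$ and $W$.

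\subsection{Stochastic Volatility Model}

Fix data $y_0,\dots,y_T$, functions $\overline f,\overline h:\mathbb{R}\to\mathbb{R}$ and an observation density $\overline g$. For $l\in\mathbb{N}_0\cup\{\infty\}$ the likelihood is $G^l=\prod_{t=1}^TG^l_t$, where
\begin{equation}\label{eq:like}
G^l_t=\overline g\Big(y_t;y_{t-1},\int_{t-1}^t\overline f(V^l_s)\,ds,\int_{t-1}^t\overline h(V^l_s)\,dW_s\Big).
\end{equation}
For finite $l$ these integrals are exactly the sums used in \cite[Section 3.4]{jrw}. Given a test function $\varphi:\Theta\times\mathbb{R}^T\to\mathbb{R}$, define
$$
p_l=\frac{G^l}{\E[G^l]},\qquad\varphi_l=\varphi(\theta,V^l_1,\dots,V^l_T),\qquad m_l=\E[p_l\varphi_l].
$$
Thus $p_l$ is the density of the level-$l$ posterior with respect to the prior law of $(\theta,W)$, and $m_l$ is the posterior mean of $\varphi$. The aim is to estimate $m_\infty$.

\section{Algorithms and Analysis}\label{sec:alg}

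\subsection{Multilevel MCMC and Estimator}

Set
$$
\tilde G^0=G^0,\qquad\tilde G^l=\prod_{t=1}^T\max\{G^l_t,G^{l-1}_t\}\quad(l\in\mathbb{N}),\qquad\tilde p_l=\frac{\tilde G^l}{\E[\tilde G^l]}.
$$
Let $X^l$ consist of $\theta$ and the increments of $W$ on the level-$l$ grid. Coarse increments are sums of fine ones, so all the variables above at levels $l$ and $l-1$ are functions of $X^l$.

At level $l$ one runs a particle marginal Metropolis--Hastings chain \cite[Algorithms 3 and 4]{jrw}, with kernel $P_l$ and invariant law $\eta_l$. Each state of the chain includes a value of $X^l$. The sampler is built so that, under $\eta_l$, this value has density $\tilde p_l$ with respect to the prior law of $X^l$ \cite[Theorem 4]{andrieu}. Our analysis applies to any kernel with this property. As in \cite{jrw}, the chain starts from $\eta_l$. Denote its output by $X^l_0,\dots,X^l_{M_l}$ and put
$$
\widehat m_{l,j}=\frac{\sum_{k=0}^{M_l}(\varphi_jG^j/\tilde G^l)(X^l_k)}{\sum_{k=0}^{M_l}(G^j/\tilde G^l)(X^l_k)},\qquad j\in\{l-1,l\},\ j\geq0.
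$$
The multilevel estimator is
$$
\widehat m=\widehat m_{0,0}+\sum_{l=1}^L(\widehat m_{l,l}-\widehat m_{l,l-1}).
$$
Its sampling error is $\widehat m-m_L=\sum_{l=0}^LD_l$, where
$$
D_0=\widehat m_{0,0}-m_0,\qquad D_l=(\widehat m_{l,l}-\widehat m_{l,l-1})-(m_l-m_{l-1}).
$$
With $T$ and the number of particles fixed, one iteration at level $l$ costs $\mathcal{O}(\Delta_l^{-2})$.

\subsection{Mathematical Analysis}

Throughout, $c$ and $C$ denote positive finite constants that may change from line to line. They never depend on the levels, the sample sizes or $\epsilon$.

\begin{assumption}\label{ass:1}
The functions $\overline f$ and $\overline h$ are bounded and Lipschitz. For each $(y,y')$, the function $\overline g(y;y',\cdot,\cdot)$ is Lipschitz, bounded, and bounded away from zero.
\end{assumption}

\begin{assumption}\label{ass:2}
For some $\beta>0$, one has $\sup_{\theta\in\Theta}\|V^l_t-V_t\|_\theta\leq C\Delta_l^\beta$ for all $l\in\mathbb{N}_0$ and $t\in\{\Delta_l,2\Delta_l,\dots,T\}$.
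\end{assumption}

\begin{assumption}\label{ass:3}
There are $\xi\in(0,1)$ and probability measures $\mu_l$ such that $P_l(w,\cdot)\geq\xi\mu_l$ for every level $l$ and every state $w$.
\end{assumption}

These are the assumptions of \cite{jrw}, with reversibility removed. (The first is printed there for $(\overline f,\overline g)$ but is used for $(\overline f,\overline h)$.) The next two propositions need Assumption \ref{ass:3} only for $l\geq1$. Statements about the total error need it for the uncoupled chains too, both here and in \cite{jrw}. The time regularity mentioned in the introduction is
\begin{equation}\label{eq:reg}
\|V_t-V_s\|\leq C|t-s|^\beta,\qquad s,t\in[0,T].\tag{R}
\end{equation}

The following two results are proved in Appendices \ref{app:1} and \ref{app:2}.

\begin{prop}\label{prop:1}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, together with either \eqref{eq:sqrt} or \eqref{eq:reg}. For every bounded Lipschitz $\varphi$ there is a $C<\infty$ such that
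$$
\E[D_l^2]\leq\frac{C\Delta_l^{2\beta}}{M_l}\qquad\text{for all }(l,M_l)\in\mathbb{N}^2.
$$
\end{prop}

\begin{prop}\label{prop:2}
Under the same hypotheses, there is a $C<\infty$ such that
$$
|\E[D_l]|\leq\frac{C\Delta_l^{\beta}}{M_l}\qquad\text{for all }(l,M_l)\in\mathbb{N}^2.
$$
\end{prop}

Lemma \ref{lem:2} with $F=p_0(\varphi_0-m_0)$ gives $\E[D_0]=0$ and $\E[D_0^2]\leq C/M_0$. For independent chains, expanding $\E[(\sum_lD_l)^2]$ therefore recovers the MSE bound \cite[(3.3)]{jrw}. The cost can be found more directly.

\begin{cor}\label{cor:cost}
Under the same hypotheses, let $\beta<1$ and $\epsilon\in(0,1)$. Take the least $L$ with $\Delta_L^\beta\leq\epsilon$, and take $M_l=\lceil2^{(1+\beta)(L-l)}\rceil$. Then $\E[(\widehat m-m_\infty)^2]\leq C\epsilon^2$ and the cost is $\mathcal{O}(\epsilon^{-2/\beta})$, whatever the dependence between the chains.
\end{cor}

\begin{proof}
Lemma \ref{lem:1} gives $|m_L-m_\infty|\leq C\Delta_L^\beta$. By Proposition \ref{prop:1} and the bound on $D_0$,
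$$
\|\widehat m-m_\infty\|\leq C\Delta_L^\beta+C\sum_{l=0}^L\frac{\Delta_l^\beta}{\sqrt{M_l}}\leq C\Delta_L^\beta\sum_{l=0}^L2^{-(1-\beta)(L-l)/2}\leq C\epsilon.
$$
The cost is of order $\sum_{l=0}^LM_l\Delta_l^{-2}\leq2\Delta_L^{-2}\sum_{l=0}^L2^{-(1-\beta)(L-l)}\leq C\epsilon^{-2/\beta}$.
\end{proof}

For comparison, consider a single chain that targets the level-$L$ posterior and satisfies the same minorization. By Lemma \ref{lem:2} with $p_L$ in place of $\tilde p_L$, it attains an MSE of $\mathcal{O}(\epsilon^2)$ in $\lceil\epsilon^{-2}\rceil$ iterations, at cost $\mathcal{O}(\epsilon^{-2-2/\beta})$. For $\beta=H+\tfrac12$ the multilevel and single-level costs are
$$
\mathcal{O}\big(\epsilon^{-\frac{4}{2H+1}}\big)\qquad\text{and}\qquad\mathcal{O}\big(\epsilon^{-\frac{2(2H+3)}{2H+1}}\big),
$$
which are the rates of \cite{jrw}. Here, as there, this value of $\beta$ enters through Assumption \ref{ass:2}. It is established for Lipschitz coefficients in \cite[Theorem 2.2]{richard}.

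It remains to explain \eqref{eq:reg}. Assumption \ref{ass:2} concerns grid times only, whereas \eqref{eq:like} involves the path between them. In \cite{jrw} this difference is the term $T_2$ in the proof of Lemma A.1, whose estimate is omitted. The next result is proved in Appendix \ref{app:reg}.

\begin{prop}\label{prop:reg}
\leavevmode
\begin{enumerate}
\item[(i)] Let $K(t)=c_0t^H$ with $H\in[0,\tfrac12)$, and let $|b_\theta(v)|+|\sigma_\theta(v)|\leq C(1+|v|)$ for all $\theta$ and $v$. Then \eqref{eq:reg} holds for every $\beta\in(0,H+\tfrac12]$.
\item[(ii)] In the square-root model \eqref{eq:sqrt}, Assumption \ref{ass:2} implies \eqref{eq:reg}.
\item[(iii)] There is a model of the form \eqref{eq:sve}, with reversible kernels $P_l$, such that for every $\beta>0$ Assumptions \ref{ass:1}--\ref{ass:3} hold and the bound of Proposition \ref{prop:1} fails.
\end{enumerate}
\end{prop}

\appendix

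\section{Proof of Proposition \ref{prop:1}}\label{app:1}

In this appendix and the next we work under Assumptions \ref{ass:1}--\ref{ass:3} and \eqref{eq:reg}. By Proposition \ref{prop:reg}(ii) this covers \eqref{eq:sqrt}. Assumption \ref{ass:1} places $G^l_t$, $G^l$, $p_l$ and $\tilde p_l$ in a fixed interval $[c,C]$. Put
$$
u_l=p_l(\varphi_l-m_l),\qquad\text{so that}\qquad\E[p_l]=1,\quad\E[u_l]=0.
$$
We need one lemma for the discretization and one for the chain.

\begin{lem}\label{lem:1}
For all $l\in\mathbb{N}_0$, \ $\|p_l-p_\infty\|+|m_l-m_\infty|+\|u_l-u_\infty\|\leq C\Delta_l^\beta$.
\end{lem}

\begin{proof}
Call a family $(Z_l)$ \emph{accurate} if $\|Z_l-Z_\infty\|\leq C\Delta_l^\beta$. Accuracy is preserved by taking expectations and by Lipschitz functions of finitely many families. By Assumption \ref{ass:2}, $\varphi_l$ is accurate. If $r$ is the last grid point not exceeding $s$, then
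$$
\|V^l_s-V_s\|\leq\|V^l_r-V_r\|+\|V_r-V_s\|\leq C\Delta_l^\beta.
$$
By Cauchy--Schwarz and the It\^o isometry respectively, the two integrals in \eqref{eq:like} have mean square error at most $C\int_{t-1}^t\|V^l_s-V_s\|^2ds$. So they are accurate, and hence so is $G^l_t$. Finally, $p_l$, $m_l$ and $u_l$ are built from $G^l_1,\dots,G^l_T$ and $\varphi_l$ by expectations, differences, products of uniformly bounded factors, and division by $\E[G^l]\geq c$. Each of these operations preserves accuracy.
\end{proof}

For a bounded measurable function $F$ of $X^l$, define the linear functional
$$
S(F)=\frac1{M_l+1}\sum_{k=0}^{M_l}\frac{F(X^l_k)}{\tilde p_l(X^l_k)}.
$$
Below, $\E[F]$ and $\|F\|$ refer to the prior law of $X^l$.

\begin{lem}\label{lem:2}
$\E[S(F)]=\E[F]$ and $\|S(F)-\E[F]\|\leq C\|F\|/\sqrt{M_l}$, with $C$ independent of $F$.
\end{lem}

\begin{proof}
Drop the index $l$ and write $P=\xi\mu+(1-\xi)R$, where $R$ is a Markov kernel by Assumption \ref{ass:3}. Let $f$ be bounded with $\eta(f)=0$. Then $Pf$ has mean zero and differs from $(1-\xi)Rf$ by a constant. This fact, Jensen's inequality and $(1-\xi)R\leq P$ give, in turn,
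\begin{equation}\label{eq:contract}
\eta\big((Pf)^2\big)\leq(1-\xi)^2\eta\big((Rf)^2\big)\leq(1-\xi)^2\eta\big(R(f^2)\big)\leq(1-\xi)\eta(f^2).
\end{equation}
By iteration and Cauchy--Schwarz, the lag-$k$ covariance $\eta(fP^kf)$ is at most $(1-\xi)^{k/2}\eta(f^2)$. The average of $f$ over $M+1$ consecutive states therefore has second moment at most
$$
\frac{\eta(f^2)}{M+1}\sum_{k\in\mathbb{Z}}(1-\xi)^{|k|/2}.
$$
Now take $f=F/\tilde p-\E[F]$. Since $\tilde p$ is the density of $X$ under $\eta$, we have $\eta(f)=0$ and $\eta(f^2)\leq\E[F^2/\tilde p]\leq C\|F\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
Normalizing constants cancel in $\widehat m_{l,j}$, so for $j\in\{l-1,l\}$
$$
e_j:=\widehat m_{l,j}-m_j=\frac{S(u_j)}{S(p_j)},\qquad S(p_j)\geq c,\qquad|e_j|\leq2\sup|\varphi|.
$$
Multiplying $D_l=e_l-e_{l-1}$ by $S(p_l)$ gives
\begin{equation}\label{eq:key}
S(p_l)\,D_l=A-e_{l-1}B,\qquad\text{where}\quad A=S(u_l-u_{l-1}),\quad B=S(p_l-p_{l-1}).
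\end{equation}
Both $u_l-u_{l-1}$ and $p_l-p_{l-1}$ have mean zero, and their norms are at most $C\Delta_l^\beta$ by Lemma \ref{lem:1}. Hence, by Lemma \ref{lem:2},
\begin{equation}\label{eq:AB}
\E[A]=0,\qquad\|A\|+\|B\|\leq\frac{C\Delta_l^\beta}{\sqrt{M_l}}.
\end{equation}
Since \eqref{eq:key} shows that $|D_l|\leq C(|A|+|B|)$, the proposition follows.
\end{proof}

\section{Proof of Proposition \ref{prop:2}}\label{app:2}

\begin{proof}
Take expectations in \eqref{eq:key}. As $\E[A]=0$,
$$
\E[D_l]=\E\big[(1-S(p_l))D_l\big]-\E[e_{l-1}B].
$$
By Lemma \ref{lem:2}, both $\|1-S(p_l)\|$ and $\|e_{l-1}\|\leq C\|S(u_{l-1})\|$ are at most $C/\sqrt{M_l}$. By Proposition \ref{prop:1} and \eqref{eq:AB}, both $\|D_l\|$ and $\|B\|$ are at most $C\Delta_l^\beta/\sqrt{M_l}$. Cauchy--Schwarz completes the proof.
\end{proof}

The same proofs cover the state-space model of \cite{jrw}, where $G^l_t=g(y_t|V^l_t)$, when $g(y|\cdot)$ is Lipschitz, bounded, and bounded away from zero. Only grid times then enter Lemma \ref{lem:1}, so \eqref{eq:reg} is not needed.

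\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}

\begin{proof}[Proof of (i)]
This estimate is standard; see e.g.~\cite{affine,richard}. Let $\tau_n$ be the first time at which $|V|\geq n$. As $K$ is bounded on $[0,T]$, the function $a(t)=\E_\theta[V_t^2\mathbf{1}_{\{t<\tau_n\}}]$ satisfies $a(t)\leq C+C\int_0^ta(s)\,ds$. Gronwall's lemma and $n\to\infty$ give $\sup_{\theta,t}\|V_t\|_\theta<\infty$. Set $K=0$ on $(-\infty,0)$. For $s<t$, Cauchy--Schwarz and the It\^o isometry yield
\begin{align*}
\|V_t-V_s\|_\theta^2&\leq C\int_0^t\{K(t-r)-K(s-r)\}^2dr\\
&\leq C(t-s)^{2H+1}\Big(1+\int_0^\infty\{(1+z)^H-z^H\}^2dz\Big).
\end{align*}
The last integral is finite because $H<\tfrac12$.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i), it suffices to show that Assumption \ref{ass:2} forces the parameters to be bounded and forces $\beta\leq H+\tfrac12$.

\smallskip\noindent\emph{The parameters.} With $U=V^1_{1/2}=V_0+K(\tfrac12)\{\tfrac12(\kappa-\lambda V_0)+\nu\sqrt{V_0}\,W_{1/2}\}$, we have
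\begin{align*}
V^1_1-V^0_1={}&\tfrac12\big\{K(\tfrac12)(\kappa-\lambda U)-K(1)(\kappa-\lambda V_0)\big\}\\
&+\nu\big\{K(\tfrac12)\sqrt{|U|}-K(1)\sqrt{V_0}\big\}(W_1-W_{1/2}).
\end{align*}
Let one of $\kappa,\lambda,\nu$ tend to infinity with the other two fixed. Almost surely, $|V^1_1-V^0_1|$ then grows like a positive multiple of $\kappa$, $\lambda^2$ or $\nu^{3/2}$ respectively (for $\kappa$, use $K(\tfrac12)\leq K(1)$). By Fatou's lemma $\|V^1_1-V^0_1\|_\theta\to\infty$, which Assumption \ref{ass:2} forbids.

\smallskip\noindent\emph{The rate when $H>0$.} Fix $\theta$ and let $\Delta=\Delta_l\to0$. On $[0,\Delta]$ the drift contributes $\mathcal{O}(\Delta^{H+1})$ in norm, and $\E_\theta|V_s|\to V_0$ as $s\to0$ by the estimate in (i). The It\^o isometry gives
$$
\|V^l_\Delta-V_0\|_\theta\sim c_0\nu\sqrt{V_0}\,\Delta^{H+1/2},\qquad\|V_\Delta-V_0\|_\theta\sim\frac{c_0\nu\sqrt{V_0}}{\sqrt{2H+1}}\,\Delta^{H+1/2}.
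$$
The constants differ, so $\|V^l_\Delta-V_\Delta\|_\theta\geq c\Delta^{H+1/2}$ for large $l$. Hence $\beta\leq H+\tfrac12$.

\smallskip\noindent\emph{The rate when $H=0$.} Fix $\theta$, absorb $c_0$ into the parameters, and take $l$ large. Solving the Euler recursion, whose drift is linear, gives
$$
V^l_1=\E_\theta[V^l_1]+\nu\int_0^1a_l(s)|V^l_s|^{1/2}dW_s,
$$
where $a_l(s)=(1-\lambda\Delta)^{2^l-1-k}\geq c$ on $[k\Delta,(k+1)\Delta)$. Let $(\mathcal{F}_t)$ be the Brownian filtration and let $r$ run over the level-$(l-1)$ grid in $[0,1)$. For $s\in[r+\Delta,r+2\Delta)$ we have $V^l_s=V^l_{r+\Delta}$, while $V^{l-1}_s$ is $\mathcal{F}_r$-measurable. The It\^o isometry therefore gives
$$
\|V^l_1-V^{l-1}_1\|_\theta^2\geq c\Delta\sum_r\E_\theta\Big[\operatorname{Var}_\theta\big(|V^l_{r+\Delta}|^{1/2}\,\big|\,\mathcal{F}_r\big)\Big].
$$
By (i), Assumption \ref{ass:2} and Chebyshev's inequality, the event $\{|V^l_r-V_0|\leq V_0/2\}$ has probability at least $\tfrac12$ for all $r$ below some fixed $r_0\in(0,1)$. On this event $V^l_{r+\Delta}$ is conditionally Gaussian, with mean in $[V_0/4,2V_0]$ and variance between $c\Delta$ and $C\Delta$. The square root has derivative bounded below on $[V_0/4,3V_0]$, so on this event the conditional variance in the sum is at least $c\Delta$. There are at least $r_0/(2\Delta)$ such $r$. Thus $\|V^l_1-V^{l-1}_1\|_\theta^2\geq c\Delta$, and $\beta\leq\tfrac12$.
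\end{proof}

\begin{proof}[Proof of (iii)]
Let $\Theta=\mathbb{N}$, with prior proportional to $\theta^{-2}$. Take $T=1$, $V_0=1$, $K\equiv1$, $b_\theta\equiv2^\theta$ and $\sigma_\theta\equiv0$. The Euler scheme is exact at grid times, so Assumption \ref{ass:2} holds for every $\beta$.

Let $\overline h=0$ and let $\overline f(v)$ be the distance from $v$ to $\mathbb{Z}$. Then $\int_0^1\overline f(V^l_s)ds=0$ for $\theta\geq l$. For $\theta<l$ the integral is $\tfrac14$, because $\overline f(v)+\overline f(v+\tfrac12)=\tfrac12$. Take binary observations with $y_1=1$ and $\overline g(1;y',x_1,x_2)=\tfrac14+\min\{|x_1|,\tfrac12\}$. Then Assumption \ref{ass:1} holds, and $\tilde G^l=G^l$ equals $\tfrac12$ for $\theta<l$ and $\tfrac14$ otherwise.

Use the prior as the proposal. The likelihood does not depend on $W$, so its particle estimate is exact and every proposal is accepted with probability at least $\tfrac12$. This reversible kernel satisfies Assumption \ref{ass:3} with $\xi=\tfrac12$.

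Finally, let $\varphi=\mathbf{1}_{\{\theta=1\}}$, which is Lipschitz on $\mathbb{N}\times\mathbb{R}$, and let $M_l=1$ and $l\geq3$. With probability at least $cl^{-2}$ the two states of the chain have $\theta=1$ and $\theta=l-1$. In that case
$$
\widehat m_{l,l}-\widehat m_{l,l-1}=\tfrac12-\tfrac23=-\tfrac16.
$$
By dominated convergence $m_l-m_{l-1}\to0$. Hence $\E[D_l^2]\geq cl^{-2}$ for large $l$, and this is not $\mathcal{O}(\Delta_l^{2\beta})$ for any $\beta>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{affine} Abi Jaber, E., Larsson, M. \& Pulido, S. (2019). Affine Volterra processes. \emph{Ann. Appl. Probab.}, \textbf{29}, 3155--3200.

\bibitem{agapiou} Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. \& Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.}, \textbf{32}, 405--431.

\bibitem{andrieu} Andrieu, C., Doucet, A. \& Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, \textbf{72}, 269--342.

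\bibitem{dlm} Del Moral, P., Ledoux, M. \& Miclo, L. (2003). On contraction properties of Markov kernels. \emph{Probab. Theory Relat. Fields}, \textbf{126}, 395--420.

\bibitem{giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, \textbf{56}, 607--617.

\bibitem{hoang} Hoang, V. H., Schwab, C. \& Stuart, A. M. (2013). Complexity analysis of accelerated MCMC methods for Bayesian inversion. \emph{Inverse Problems}, \textbf{29}, 085010.

\bibitem{control} Jasra, A., Heng, J., Xu, Y. \& Bishop, A. N. (2019). A multilevel approach for stochastic nonlinear optimal control. arXiv:1901.05583.

\bibitem{mlpf} Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2017). Multilevel particle filters. \emph{SIAM J. Numer. Anal.}, \textbf{55}, 3068--3096.

\bibitem{jasra} Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2018). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. \emph{SIAM J. Sci. Comput.}, \textbf{40}, A887--A902.

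\bibitem{jrw} Jasra, A., Ruzayqat, H. \& Wu, A. (2023). Bayesian parameter inference for partially observed stochastic Volterra equations. arXiv:2310.03114.

\bibitem{madrigal} Madrigal-Cianci, J. P. (2026). Estimator-aware residual transport couplings for multilevel MCMC. arXiv:2612.40816.

\bibitem{ning} Ning, N. \& Wu, A. (2026). Bayesian inference for partially observed McKean--Vlasov SDEs with full distribution dependence. arXiv:2601.12515.

\bibitem{richard} Richard, A., Tan, X. \& Yang, F. (2021). Discrete-time simulation of stochastic Volterra equations. \emph{Stoch. Proc. Appl.}, \textbf{141}, 109--138.

\bibitem{roberts} Roberts, G. O. \& Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.}, \textbf{2}, 13--25.

\bibitem{saporiti} Saporiti, R., Nobile, F. \& Jasra, A. (2026). Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations. arXiv:2612.00241.

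\bibitem{scheichl} Scheichl, R., Stuart, A. M. \& Teckentrup, A. L. (2017). Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, \textbf{5}, 493--518.

\end{thebibliography}

\end{document}
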